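# The Complexity of Decentralized Observation of Markov Chains

Claude

*Autonomous unpublished manuscript*

## Abstract

Two agents watch a Markov chain that they cannot influence. Each then takes a single action, for a joint reward of zero or one. We show that it is NEXP-complete to tell whether the optimal expected reward is 1 or at most $\varepsilon$. This holds even if the state consists of a clock and a constant number of bits, and the agents observe it jointly. When the first agent sees everything except one initial roll of a $k$-sided die, telling 1 from $1/k+\varepsilon$ is NEXP-complete, whereas a finite automaton can tell 1 from less than $1/k$. There is also one fixed chain, with no clock, for which the question is complete for nondeterministic doubly exponential time when the horizon, in binary, is the only input. These results come from a PCP theorem whose verifier is a finite automaton that runs in real time and receives no answers until it has stopped.

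## 1 Introduction

Distributed agents often monitor a process that they have no means of steering. Two stations may follow an aircraft through different instruments, for example, and then have to file compatible reports without conferring. Bernstein, Zilberstein, and Immerman (2000) used a problem of this kind to prove that planning in a decentralized partially observable Markov decision process (DEC-POMDP) is NEXP-complete. Their environment is a step counter and a few automata, driven by coin flips. It shows each agent a position in an $n\times n$ grid, one bit at a time. Each agent then names a tile, and the agents are penalized if the tiles violate a rule.

These instances are hard to solve exactly, but almost nothing is gained by solving them. A rule applies only if the positions are equal or adjacent, or if the first is the corner. Thus *every* joint policy avoids the penalty with probability at least $1-4/n^2$, and $n$ is exponentially large. We ask whether this is unavoidable. Can an environment with so little memory, which ignores the agents until the last step, make it hard to tell certain success from almost certain failure? With one agent it cannot, since the optimal reward can be estimated efficiently by sampling observation sequences and computing belief states.

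Several lines of work come close to this question. Bernstein et al. (2002) extended exact hardness to two agents who jointly observe the state, using actions that affect the state. Rabinovich et al. (2003) proved hardness of approximation for the general model. Two-prover games with a constant gap are NEXP-hard (Babai et al., 1991; Arora et al., 1998; Raz, 1998), but the standard verifiers store their questions, which takes exponentially many states. The closest result is that of Feige and Shamir (1992), whose verifier is a finite automaton. It keeps its work tape with the provers, who must continually hand it back, so their actions drive the state. Berwanger and van den Bogaard (2015) study two passive players who make one decision, but ask only whether they can win on every play. We know of no earlier constant-gap NEXP-hardness result for passive agents, even with polynomially many states.

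We prove that a constant gap is possible with a clock and a *constant* number of other states, and with a horizon equal to the length of the input. In fact, such environments recognize exactly the class $\mathrm{NE}=\mathrm{NTIME}(2^{O(T)})$, where $T$ is the horizon. Without the clock they still recognize all of $\mathrm{NTIME}(2^{O(T^\gamma)})$, for every $\gamma<1$. The overall plan of the proof, a low-degree test composed with an inner test on linear encodings, is that of Arora and Safra (1998) and Arora et al. (1998). Our contribution is to carry out both tests with a finite automaton.

Whether $\gamma=1$ can be reached without a clock remains open.

## 2 Passive Models

In a two-agent DEC-POMDP, each agent receives its own observations of a finite Markov process and chooses actions based on its own history. The model is a *DEC-MDP* if the two current observations always determine the state. We work with a very restricted case.

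A *source* over an input alphabet $\Sigma$ has a finite set $Q$ of states, a start state $q_0$, and a table of rational transition probabilities. On a word $w=w_1\cdots w_T$, it generates a *run* $\omega=q_1\cdots q_T$, where $q_t$ is drawn from $P(\cdot\mid q_{t-1},w_t)$. A *view* is a mapping $o$ from $Q$ to a finite alphabet. We write $o(\omega)=o(q_1)\cdots o(q_T)$.

A *passive game with $k$ sensors* consists of a source, views $o_1,\dots,o_k$, a finite action set for each agent, and rewards $R(i,q,a^1,a^2)\in\{0,1\}$. A sensor $i$ is chosen uniformly, independently of the run. Agent one sees the whole run but not $i$. Agent two sees $i$ and $o_i(\omega)$. The *value* on input $w$ is

$$\mathrm{val}(w)=\max_{\delta^1,\delta^2}\;E\left[R\big(i,\;q_T,\;\delta^1(\omega),\;\delta^2(i,o_i(\omega))\big)\right].$$

A game and a word together give a DEC-MDP. Its state set $S$ contains the triples $(t,i,q)$, a start state, and a final state. Agent one observes $(t,q)$, and agent two observes $(t,i,o_i(q))$. Choices of action and nonzero rewards occur only at $t=T$. For a fixed game we have $T<|S|=O(T)$, and every table entry has constant size, as Bernstein et al. (2000) require.

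## 3 Proof-Checking Models

A *test* consists of a source, views $o_1,\dots,o_r$ into a common alphabet $\Omega$, and an acceptance rule. A *proof* is a function $\Pi$ from $\Omega^T$ to bit strings. The test generates a run $\omega$, reads the answers $\Pi(o_1(\omega)),\dots,\Pi(o_r(\omega))$, and accepts or rejects. Its *error* on $w$ is the least rejection probability of any proof. A view can attach a fixed tag to its letters, so we may describe a proof as several separate tables.

In a *long* test, the answers have $T^a$ bits for some constant $a$, and the verdict is any polynomial-time function of $w$, $\omega$, and the answers. In a *short* test, the answers are single bits, and the verdict depends only on these bits and $q_T$. A short test is therefore a finite object.

We use four published results. The distance between two functions is the fraction of points at which they differ.

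1) *Line test* (Friedl & Sudan, 1995, Theorem 7). There is a constant $c$ with the following property. Let $F$ be a finite field with $|F|\ge cd$, let $f:F^N\to F$, and let $p_{x,u}$ be univariate polynomials of degree at most $d$. If $\Pr_{x,u,\lambda}[f(x+\lambda u)\ne p_{x,u}(\lambda)]\le\zeta\le 1/10$, then $f$ is within $2\zeta$ of a polynomial of total degree at most $d$.

2) *Derivative test* (Alon et al., 2005; Bhattacharyya et al., 2010, Theorem 1). Given $f:\mathbb F_2^N\to\mathbb F_2$, choose uniform $x,v_1,\dots,v_{D+1}$ and check that
$$\sum_{I\subseteq\{1,\dots,D+1\}}f\Big(x+\sum_{j\in I}v_j\Big)=0.$$
Polynomials of degree at most $D$ always pass. A function at distance more than $\theta$ from all of them fails with probability at least some $\theta'(D,\theta)>0$.

3) *Normal form for NP* (Fagin, 1974; Leivant, 1989). Consider finite structures on $\{0,\dots,T-1\}$, $T\ge2$, that include equality, the successor relation, and predicates for the first and last elements. Every NP property of these structures can be written as $\exists B_1\cdots\exists B_j\,\forall t_1\cdots\forall t_l\,\psi$, where the $B$'s are relations and $\psi$ is quantifier-free.

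4) *Parallel repetition* (Raz, 1998). Let a two-prover one-round game have value at most $1-\eta$. The probability of winning all of $j$ independent copies is at most $\varepsilon$ once $j$ exceeds a bound that depends only on $\eta$, $\varepsilon$, and the sizes of the answer sets.

We also use the Schwartz–Zippel bound: a nonzero polynomial of total degree $d$ over $F$ vanishes on at most a fraction $d/|F|$ of the points.

## 4 Complexity Results

The clock will be used only to mark certain steps. Let $s=s(T)$ be the least power of three with $s\ge 6\log_2T$. For a word $w$ of length $T$, let $w^\sharp$ be $w$ with a mark on every $s$th letter and on the last letter. More generally, any marking that includes the last position divides the positions into *blocks*, each ending at a mark. We assume throughout that $T$ is sufficiently large. A source can store any shorter word in its state, and the correct reward can then be paid directly.

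Like Bernstein et al. (2000), we reduce from **TILING**. An instance has a set $\Theta$ of tiles, a corner tile $t_0$, horizontal and vertical compatibility relations $H$ and $V$, and a side length $n$. As they observed, a consistent tiling exists if and only if there are two assignments $\sigma,\tau$ of tiles to positions such that, for all positions $y$ and $z$:

1) If $y=z$, then $\sigma(y)=\tau(z)$.
2) If $y$ is the corner, then $\sigma(y)=t_0$.
3) If $z$ is immediately to the right of $y$, then $(\sigma(y),\tau(z))\in H$.
4) If $z$ is immediately below $y$, then $(\sigma(y),\tau(z))\in V$.

For $L\in\mathrm{NTIME}(2^{O(T^\gamma)})$, the standard reduction (Papadimitriou, 1994) computes $\Theta,t_0,H,V$ from $w$ in polynomial time. There is a constant $c$ such that, for any $n\ge2^{cT^\gamma}$, a consistent tiling exists exactly when $w\in L$.

**Theorem 1** *Let $k\ge2$ and $0<\varepsilon<1/2$. A language $L$ is in NE if and only if there is a passive game with $k$ sensors such that $\mathrm{val}(w^\sharp)=1$ for all $w\in L$ and $\mathrm{val}(w^\sharp)\le1/k+\varepsilon$ for all $w\notin L$.*

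One direction is immediate. For a fixed game, we can guess both policies and sum over all runs in time $2^{O(T)}$.

For the other direction, we build a long test for $L$, convert it to a short test, and convert that to a game. The first obstacle is that the line test involves points $x+\lambda u$, where $\lambda$ ranges over a field of size polynomial in $T$. A source cannot remember $\lambda$. It can, however, multiply by one particular field element, by rotating each block of bits. The following lemma shows that six fixed checks then do the work of all the values of $\lambda$. Its proof adapts the argument for relative property (T) due to Burger (1991) and Shalom (1999).

**Lemma 1** *Let $\rho$ be a linear map on a finite $\mathbb F_2$-vector space $M$. Consider the following six moves on triples $(x,u,v)\in M^3$, each of which changes one component:*
$$x\mapsto x+u,\quad x\mapsto x+v,\quad u\mapsto u+v,\quad v\mapsto v+u,\quad u\mapsto u+\rho v,\quad v\mapsto v+\rho u.$$
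*Let $\Lambda$ be any function on $M^3$, and suppose each move changes its value on at most a fraction $\eta\le1$ of the triples. Then for every polynomial $p$ over $\mathbb F_2$,*
$$\Pr\left[\Lambda(x+p(\rho)u,u,v)\ne\Lambda(x,u,v)\right]\le36\sqrt\eta.$$

**Proof.** Replace the distinct values of $\Lambda$ by orthonormal real vectors. For each linear functional $\xi$ on $M$, put
$$\hat\Lambda(\xi,u,v)=E_x\big[(-1)^{\xi(x)}\Lambda(x,u,v)\big],\qquad \mu(\xi,u,v)=\|\hat\Lambda(\xi,u,v)\|^2/|M|^2.$$
By Parseval's identity, $\mu$ is a probability distribution, and for any $y$ that depends only on $(u,v)$,
$$\Pr[\Lambda(x+y,u,v)\ne\Lambda(x,u,v)]=2\mu\{\xi(y)=1\}.\tag{1}$$

Each of the last four moves $g$ permutes the triples $(\xi,u,v)$, leaving $\xi$ fixed. Again by Parseval's identity, the unit vectors $\hat\Lambda/|M|$ and $(\hat\Lambda\circ g)/|M|$ are at distance at most $\sqrt{2\eta}$. Hence $|\mu(gY)-\mu(Y)|\le2\sqrt{2\eta}\le3\sqrt\eta$ for every set $Y$.

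Given $\xi$, let $\nu(u)$ be the least $j\ge0$ with $\xi(\rho^ju)=1$, or $\infty$ if there is none. If $\nu(u)\ne\nu(v)$, then $\nu(u+v)$ is the smaller of the two. If $1\le\nu(v)<\infty$, then $\nu(\rho v)=\nu(v)-1$. Define
$$A=\{\nu(u)<\nu(v)\},\quad B=\{\nu(v)<\nu(u)\},\quad C=\{\nu(u)=\nu(v)<\infty\},$$
and let $N$ be the set where $\nu(u)=0$ or $\nu(v)=0$. Applying (1) to the first two moves gives $\mu(N)\le\eta$.

The fifth move sends $(B\cup C)\setminus N$ into $A$, and the sixth sends $(A\cup C)\setminus N$ into $B$. Therefore
$$\mu(B)+\mu(C)\le\mu(A)+4\sqrt\eta,\qquad\mu(A)+\mu(C)\le\mu(B)+4\sqrt\eta.$$
Adding these gives $\mu(C)\le4\sqrt\eta$. The third move sends $B$ into $C$, and the fourth sends $A$ into $C$, so $\mu(A),\mu(B)\le7\sqrt\eta$. Finally, $\xi(p(\rho)u)=1$ implies $\nu(u)<\infty$, which places the triple in $A\cup B\cup C$. The claim follows from (1). □

We state the long test for general markings, since we will use it again without the clock.

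**Lemma 2** *Let $L\in\mathrm{NTIME}(2^{O(T^\gamma)})$, where $0<\gamma\le1$ is rational. There is a function $m=O(T^\gamma/\log T)$ such that the following holds for every positive integer $b$. Call a marking good if it includes the last position and has at least $m/b$ blocks of length exactly $s$. Then some long test on marked words has error at least $10^{-8}$ when $w\notin L$ and the marking is good, and has error zero otherwise.*

**Proof.** Choose an even $m=O(T^\gamma/\log T)$, computable in polynomial time, so that $n=T^{m/2}$ is large enough for the reduction to **TILING**. A position is then a list of $m$ digits in base $T$. Since $s$ is a power of three, $\Phi(X)=X^{2s/3}+X^{s/3}+1$ is irreducible over $\mathbb F_2$ (van Lint, 1999). Let $F=\mathbb F_2[\alpha]$, where $\Phi(\alpha)=0$. Then $\alpha^s=1$ and $T^4\le|F|\le T^{12}$. Identify the digits with a set $\Delta\subset F$ of size $T$.

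We first express the tiling conditions as polynomial identities, in the manner of Ben-Sasson and Sudan (2008). For $j=1,\dots,4$, let $\chi_j(y,z)$ be the polynomial of degree less than $T$ in each variable that agrees on $\Delta^{2m}$ with the indicator of the hypothesis of condition $j$. Each indicator is a sum of at most $m$ products of the form $\prod_ie_i(y_i,z_i)$. (For adjacency, there is one product for each digit at which the carry can stop.) By interpolating the factors, we can evaluate $\chi_j$ in polynomial time.

Introduce unknown functions $f_\sigma(y)$ and $g_\tau(z)$ from $F^m$ to $F$, for tiles $\sigma,\tau\in\Theta$. The *constraints* are the expressions
$$1+\sum_\sigma f_\sigma(y),\qquad 1+\sum_\tau g_\tau(z),\qquad \chi_j(y,z)f_\sigma(y)g_\tau(z),$$
with one of the last kind for each $j$ and each pair $(\sigma,\tau)$ that violates the conclusion of condition $j$. Let $Z(X)=\prod_{a\in\Delta}(X-a)$. For each constraint $C$, we require further functions $h_{C,i}$ and $h'_{C,i}$ such that
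$$C(y,z)=\sum_{i=1}^m\Big(Z(y_i)\,h_{C,i}(y,z)+Z(z_i)\,h'_{C,i}(y,z)\Big).\tag{2}$$
A *certificate* is a choice of all these functions that satisfies (2) everywhere. We regard it as one function into $F^K$, where $K$ is polynomial in $T$.

Given a certificate, all constraints vanish on $\Delta^{2m}$. Choosing tiles $\sigma(y)$ and $\tau(z)$ for which $f_{\sigma(y)}(y)$ and $g_{\tau(z)}(z)$ are nonzero then satisfies the four conditions. Conversely, given a consistent tiling, we interpolate the indicator of each tile to obtain the $f$'s and $g$'s. Dividing a constraint by the $Z(y_i)$ and $Z(z_i)$ leaves a remainder that vanishes on $\Delta^{2m}$ and has degree less than $T$ in each variable. This remainder is zero, so there is a certificate of total degree at most $d=4mT$. Note that $d/|F|\to0$.

We now describe the test. It accepts if the marking is not good, so suppose that it is good. Let $M=M_1\oplus M_2$, where each half consists of $b$ tracks of $T$ bits. Let $\rho$ rotate every block of every track one place to the left. Read a block $c_0\cdots c_{s-1}$ of length $s$ as the field element $\sum_jc_j\alpha^{-j}$. Reading the first $m$ such blocks in each half gives an $\mathbb F_2$-linear surjection
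$$\pi=(\pi_1,\pi_2):M\to F^m\times F^m,\qquad\pi(\rho x)=\alpha\,\pi(x).$$

The proof has four tables. An entry $\Lambda(x,u,v)$ lists a value in $F^K$ for each point of the set $\pi x+F\pi u+F\pi v$, in lexicographic order. This set has at most $|F|^2$ points, and the six moves leave it unchanged. The other tables are $\Gamma:M\to F^K$, $\Gamma_1:M_1\to F^\Theta$, and $\Gamma_2:M_2\to F^\Theta$. All entries are padded to a common length $T^a$. The test chooses uniform $x=(x_1,x_2)$, $u$, and $v$, and checks the following:

(a) $\Lambda$ has the same entry at $(x,u,v)$ as at its six images under the moves.

(b) The function $\lambda\mapsto\Lambda(x,u,v)(\pi x+\lambda\pi u)$ has degree at most $d$ and equals $\Gamma(x)$ at $\lambda=0$.

(c) The $f$-coordinates of $\Gamma(x)$ equal $\Gamma_1(x_1)$, and its $g$-coordinates equal $\Gamma_2(x_2)$.

(d) The values $\Gamma(x)$ satisfy (2) at the point $\pi x$.

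These checks take polynomial time. To generate the ten queries, a source only needs to produce $x,u,v,\rho u,\rho v$ letter by letter. On each track of $u$, it stores the first bit of the current block. At an unmarked position, it draws the next bit of $u$ one step early and uses it as the current bit of $\rho u$. At a marked position, it uses the stored bit. It treats $v$ in the same way.

If $w\in L$, filling the tables from a certificate of degree at most $d$ passes every check. For the converse, suppose some proof is rejected with probability at most $\eta=10^{-8}$. We will produce a certificate.

Blocks of other lengths keep $M$ from being a vector space over $F$, so we first split off a part that is one. Write the least common multiple of the block lengths as $2^eN$, with $N$ odd, and put $\kappa=\rho^{2^e}$. Then $\kappa^N$ is the identity and $s$ divides $N$. The polynomial $X^N-1$ is square-free, so it equals $\Phi\Psi$ with $\Psi$ coprime to $\Phi$. Thus
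$$M=W\oplus W',\qquad W=\ker\Phi(\kappa),\qquad W'=\ker\Psi(\kappa).$$
The element $\beta=\alpha^{2^e}$ is also a root of $\Phi$, so letting $\beta$ act as $\kappa$ makes $W$ a vector space over $F$. Since $\pi\kappa=\beta\pi$ and $\Psi(\beta)\ne0$, the map $\pi$ vanishes on $W'$, and on $W$ it is $F$-linear and onto. The decomposition respects the two halves, so $W=W_1\oplus W_2$. Write $\bar u$ for the $W$-component of $u$. By the Chinese remainder theorem, for every $\lambda\in F$ the map $u\mapsto\lambda\bar u$ is a polynomial in $\rho$.

Let $p_{x,u,v}$ be the function in (b) if it has degree at most $d$, and zero otherwise. We apply Lemma 1, together with check (b) at the two uniformly distributed triples $(x,u,v)$ and $(x+\lambda\bar u,u,v)$. For every $\lambda$, this gives
$$\Pr\left[\Gamma(x+\lambda\bar u)\ne p_{x,u,v}(\lambda)\right]\le36\sqrt\eta+2\eta.$$
Average over $\lambda$, and add the probability that (c) or (d) fails at $x$. The sum is at most $\zeta=39\sqrt\eta<1/200$. Fix $v$ and the $W'$-components $x',u'$ of $x,u$ so that the sum remains at most $\zeta$. Define $\Gamma'(x)=\Gamma(x+x')$ for $x\in W$.

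For each linear functional $\varphi$ on $F^K$, the line test gives a polynomial $G_\varphi$ on $W$, of degree at most $d$, within $2\zeta$ of $\varphi\circ\Gamma'$. Since $6\zeta<1-d/|F|$, the Schwartz–Zippel bound forces $G_\varphi$ to depend linearly on $\varphi$. So $G_\varphi=\varphi\circ G$ for a single polynomial map $G:W\to F^K$. A random $\varphi$ separates two distinct vectors with probability at least $1/2$, and hence $G$ is within $4\zeta$ of $\Gamma'$.

It follows that $G$ satisfies (c) and (d), in place of $\Gamma'$, on all but a fraction $5\zeta$ of $W$. Resampling $x_2$ therefore changes the $f$-coordinates of $G$ with probability at most $10\zeta$. By the Schwartz–Zippel bound, they do not depend on $x_2$ at all. Likewise, the $g$-coordinates do not depend on $x_1$. The equations in (d) are polynomial equations on $W$ of degree at most $3d$, so they hold everywhere. Composing $G$ with right inverses of $\pi_1:W_1\to F^m$ and $\pi_2:W_2\to F^m$ gives a certificate. Thus $w\in L$. □

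The second obstacle is that the long test still performs a polynomial-time computation on its run, which a source cannot even store. We remove it by expressing the computation through equations that involve only tensor products and shifts by one position.

**Lemma 3** *For every long test there are a short test and a constant $c>0$ with the following property. On any word, if the long test has error zero then so does the short test, and if the long test has error $\eta$ then the short test has error at least $c\eta$.*

**Proof.** We may assume that the state records the current input letter. Number the steps $0,\dots,T-1$, and regard a run and its answers as a structure on this set. The *fixed* relations are equality, successor, first, last, and, for each state $q$, the set of steps spent in $q$. Each answer is a relation of arity $a$.

Apply the normal form for NP to the acceptance rule, and write $\neg\psi$ as a disjunction of conjunctions of literals. Call these conjunctions *patterns*. The long test accepts if and only if there are *guessed* relations for which no pattern has a satisfying assignment. We identify relations with arrays over $\mathbb F_2$.

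Consider a pattern with $e$ distinct variables that fill a total of $D$ argument places. Let $U$ be the tensor product of the arrays of its literals, an array with $D$ indices. For an integer vector $t$ of length $e$, let $t^*$ be the vector of length $D$ that lists the value of the variable in each place. The pattern is unsatisfiable exactly when $U[t^*]=0$ for all $t$. We claim that this holds if and only if some array $X$ with $D+e$ indices satisfies
$$X[i,0]=U[i],\qquad X[i,\,t+1_l]=X[i+1_l^*,\,t]\quad(1\le l\le e),\qquad X[0,t]=0\tag{3}$$
for all $i$ and $t$ in range. Here $1_l$ is the $l$th unit vector, and entries out of range are zero.

Indeed, (3) implies $0=X[0,t]=X[t^*,0]=U[t^*]$. In the other direction, take $X[i,t]=U[i+t^*]$. Both sides of the middle equation then equal $U[i+t^*+1_l^*]$. This remains true at the boundary, because every variable fills at least one place.

For an array $Y$ with $D$ indices, define its *form* on vectors $v_1,\dots,v_D\in\mathbb F_2^T$ by
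$$Y\langle v_1,\dots,v_D\rangle=\sum_iY[i]\,v_1[i_1]\cdots v_D[i_D].$$
By multilinearity, the forms of distinct arrays differ at uniformly random vectors with probability at least $2^{-D}$. Each operation in (3) has a simple effect on forms:

- A tensor product becomes a product of forms.
- Negating a relation adds the product of the parities of the vectors.
- Setting an index to zero substitutes the vector $(1,0,\dots,0)$.
- Adding one to an index replaces $v$ by the delayed vector $(0,v[0],\dots,v[T-2])$.

Thus, evaluating both sides of every equation (3) at random vectors takes only a constant number of parities and values of forms. A source can generate all the vectors involved letter by letter. It can also compute their parities and the forms of the fixed relations. The latter are
$$\sum_tv[t]v'[t],\qquad\sum_{t\ge1}v[t-1]v'[t],\qquad v[0],\qquad v[T-1],\qquad\sum_{t:\,q_t=q}v[t].$$

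The remaining values come from the short proof. It has one table for each query of the long test, representing the answer to that query. For each run $\omega$, it also has a table for each guessed relation and each array $X$. The table for an array with $D$ indices is a function $\phi:(\mathbb F_2^T)^D\to\mathbb F_2$, which is meant to be its form. To read the form at $v_1,\dots,v_D$, the short test chooses a uniform $x$ in the domain of $\phi$ and computes
$$\sum_{I\subseteq\{1,\dots,D\}}\phi(x+v_I),\tag{4}$$
where $v_I$ has $v_j$ in slot $j$ for $j\in I$ and zero in the other slots. If $\phi$ is any polynomial of degree at most $D$, then its $D$-fold derivative (4) is independent of $x$ and additive in each $v_j$. It is therefore the form of some array, which we call the array of $\phi$. Taking $x=0$ shows that the array of the form of $Y$ is $Y$ itself.

The short test generates $\omega$, applies the derivative test to each table involved, and checks all the equations (3) at random vectors. The $t$th letter of any query consists of a tag, the $t$th letter of $\omega$ or of a long query, and the $t$th bits of some vectors. Hence the queries are views of a source, and the verdict depends only on its last state and the answer bits. If the long test has a proof that is always accepted, then the forms of the corresponding arrays are always accepted as well.

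Now take any short proof. Replace each table by a nearest polynomial of the appropriate degree, and take its array. The answer arrays make up a proof $\Pi$ for the long test. Fix a run $\omega$ on which $\Pi$ is rejected. Some equation (3) must then be false for the decoded arrays.

Let $D_0$ bound the number of indices in any equation, let $r$ be the number of queries of the short test, and put $\theta=2^{-D_0-1}/r$. If one of the tables involved is at distance more than $\theta$ from its polynomial, the derivative test rejects with constant probability. Otherwise, since each point in (4) is uniformly distributed, all the values read there agree with the polynomials except with probability $r\theta$. The false equation is then detected with probability at least $2^{-D_0}-r\theta=2^{-D_0-1}$. Averaging over $\omega$ completes the proof. □

The last conversion uses the two-prover simulation of Fortnow et al. (1994) and a pairwise construction in the style of Feige (1998).

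**Lemma 4** *For every short test, $\eta>0$, $k\ge2$, and $\varepsilon>0$, there is a passive game with $k$ sensors whose value is 1 when the test has error zero and at most $1/k+\varepsilon$ when the test has error at least $\eta$.*

**Proof.** Let the source choose $j\in\{1,\dots,r\}$ uniformly at its first step and remember it. A first prover is shown only the run $\omega$ of the test and returns $r$ bits. A second prover is shown only $o_j(\omega)$ and returns one bit. They win if the test accepts the $r$ bits and the $j$th of them equals the second prover's bit. They can always win if the error is zero. If the error is at least $\eta$, they lose with probability at least $\eta/r$, because the second prover's strategy is a proof.

By parallel repetition, a constant number of copies run side by side reduces their winning probability in the latter case to at most $\varepsilon/k^2$. Call the repeated game $\mathcal G$. Its questions are still views of a source, and its outcome depends only on the last state and the answers.

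The source of the passive game runs an independent copy of $\mathcal G$ for each pair of sensors $i<i'$. In that copy, sensor $i$ shows the first prover's question and sensor $i'$ shows the second prover's. Agent two's action is a list of answers to the $k-1$ questions it was shown. Agent one's action consists of such a list for every sensor. The reward is one if agent one's lists win every copy of $\mathcal G$ and agent two's action equals the list for the chosen sensor. When the error is zero, the value is 1.

Suppose the error is at least $\eta$, and fix a joint policy. If some run is rewarded under two sensors $i<i'$, then agent two's answers under those sensors win the copy belonging to $(i,i')$. Once the other copies are fixed, those answers are functions of the first and second questions of that copy, respectively. So this happens with probability at most $\varepsilon/k^2$ for each pair. Except with probability $\varepsilon$, a run is therefore rewarded under at most one of the $k$ sensors. □

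To finish the proof of Theorem 1, let $L\in\mathrm{NE}$ and apply Lemma 2 with $\gamma=1$. The word $w^\sharp$ has $\lfloor T/s\rfloor=\Omega(T/\log T)$ blocks of length $s$, so its marking is good if $b$ is a large enough constant. Lemmas 3 and 4 then give the required game. □

**Corollary 1** *For all $k\ge2$ and $0<\varepsilon<1/2$, there is a passive game with $k$ sensors for whose DEC-MDPs it is NEXP-complete to distinguish value 1 from value at most $1/k+\varepsilon$. Moreover, this problem cannot be solved in nondeterministic time $2^{o(|S|)}$.*

**Proof.** By padding and the nondeterministic time hierarchy theorem, NE contains a NEXP-complete language that is not in $\mathrm{NTIME}(2^T)$. Apply Theorem 1 to this language, and recall that $|S|=O(T)$. □

**Theorem 2** *Let $k\ge2$, $0<\varepsilon<1/2$, and $0<\gamma<1$. For every $L\in\mathrm{NTIME}(2^{O(T^\gamma)})$, there is a passive game with $k$ sensors such that, on unmarked words, $\mathrm{val}(w)=1$ for $w\in L$ and $\mathrm{val}(w)\le1/k+\varepsilon$ for $w\notin L$. In particular, there is a game on one fixed Markov chain for which distinguishing these cases, given only $T$ in binary, is complete for $\mathrm{NTIME}(2^{2^{\mathrm{poly}}})$.*

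**Proof.** We may assume that $\gamma$ is rational. Use Lemma 2 with $b=1$, but let the source mark each position independently with a fixed rational probability $p$, and include the marks in every view. The error of this test is the average of the errors over all markings.

Choose $p$ small enough that $(1-p)^{18\log_2T}\ge T^{-(1-\gamma)/2}$. Divide the positions into disjoint windows of length $s+1$. A window that is marked at its two ends and nowhere else yields a block of length $s$. Since $s<18\log_2T$, each window does so independently with probability at least $p^2T^{-(1-\gamma)/2}$. The expected number of such windows is $\Omega(T^{(1+\gamma)/2}/\log T)$, which grows faster than $m$. By Chebyshev's inequality, there are at least $m$ of them with probability tending to one. The last position is marked with probability $p$, so the marking is good with probability at least $p/2$. The error is thus zero for $w\in L$ and at least $10^{-8}p/2$ otherwise. Now apply Lemmas 3 and 4.

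For the second statement, pad a complete language so that strings $x$ of length $l$ are accepted in nondeterministic time $2^{O(2^{l/2})}$. Represent $x$ by the unary word whose length $T$ has binary expansion $1x$. The resulting language is in $\mathrm{NTIME}(2^{O(\sqrt T)})$, and a source over a one-letter alphabet is a Markov chain. The matching upper bound again comes from guessing the policies. □

**Theorem 3** *For every passive game with $k$ sensors, there is a finite automaton that accepts all words of value 1 and rejects all words of value less than $1/k$.*

**Proof.** Call a word *safe* if some joint policy is always rewarded when sensor 1 is chosen. A word of value 1 is safe, and a safe word has value at least $1/k$.

For a sequence $y$ of observations of sensor 1, let $Q_y$ be the set of last states of the possible runs that produce $y$. Agent one sees the run, so it knows what agent two would do under this sensor. Hence a word is safe if and only if, for every $y$, there is an $a^2$ such that each $q\in Q_y$ has an $a^1$ with $R(1,q,a^1,a^2)=1$. A nondeterministic finite automaton can guess $y$ and keep track of $Q_y$. The unsafe words therefore form a regular language, and so do the safe ones. □

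## 5 Discussion

We have shown that the kind of environment used by Bernstein et al. (2000) is hard to plan for even approximately. The hardness requires neither control of the process nor information hidden from both agents, and it needs only a constant amount of memory besides the clock. It is enough that the first agent misses a single coin flip. Theorems 1 and 3 locate the threshold exactly: for $k$ sensors, the problem changes from regular to NEXP-complete as the lower value passes $1/k$.

The results also apply outside planning. Feigenbaum et al. (1999) proved that the independent set problem is NEXP-complete for graphs given by ordered binary decision diagrams. Following Feige et al. (1996), take one vertex for each rewarded combination of a sensor, a sequence of uniform random choices of the source, and a pair of actions. Join two vertices if some agent has the same observations in both but acts differently. The size of the largest independent set is then the value of the game times the number of random outcomes. A finite automaton reading $w^\sharp$ recognizes the vertices and the edges. So for every constant factor, approximating the largest independent set within that factor is NEXP-hard, even for diagrams of constant width.

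Two questions remain. Our constants are enormous, and we do not know how small a hard chain can be. We also do not know whether the marks in Theorem 1 are necessary. To reach all of NE, our construction needs a constant fraction of the steps to lie in blocks of logarithmic length, and random marks make such blocks polynomially rare. Removing the clock altogether would require a different low-degree test or a proof that avoids one.

## References

Alon, N., Kaufman, T., Krivelevich, M., Litsyn, S., & Ron, D. (2005). Testing Reed–Muller codes. *IEEE Transactions on Information Theory, 51*.

Arora, S., Lund, C., Motwani, R., Sudan, M., & Szegedy, M. (1998). Proof verification and the hardness of approximation problems. *Journal of the ACM, 45*.

Arora, S., & Safra, S. (1998). Probabilistic checking of proofs: A new characterization of NP. *Journal of the ACM, 45*.

Babai, L., Fortnow, L., & Lund, C. (1991). Non-deterministic exponential time has two-prover interactive protocols. *Computational Complexity, 1*.

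Ben-Sasson, E., & Sudan, M. (2008). Short PCPs with polylog query complexity. *SIAM Journal on Computing, 38*.

Bernstein, D. S., Givan, R., Immerman, N., & Zilberstein, S. (2002). The complexity of decentralized control of Markov decision processes. *Mathematics of Operations Research, 27*.

Bernstein, D. S., Zilberstein, S., & Immerman, N. (2000). The complexity of decentralized control of Markov decision processes. *Proceedings of UAI*. arXiv:1301.3836.

Berwanger, D., & van den Bogaard, M. (2015). Consensus game acceptors and iterated transductions. arXiv:1501.07131.

Bhattacharyya, A., Kopparty, S., Schoenebeck, G., Sudan, M., & Zuckerman, D. (2010). Optimal testing of Reed–Muller codes. *Proceedings of FOCS*. arXiv:0910.0641.

Burger, M. (1991). Kazhdan constants for SL(3, Z). *Journal für die reine und angewandte Mathematik, 413*.

Fagin, R. (1974). Generalized first-order spectra and polynomial-time recognizable sets. In *Complexity of Computation*. AMS.

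Feige, U. (1998). A threshold of ln n for approximating set cover. *Journal of the ACM, 45*.

Feige, U., Goldwasser, S., Lovász, L., Safra, S., & Szegedy, M. (1996). Interactive proofs and the hardness of approximating cliques. *Journal of the ACM, 43*.

Feige, U., & Shamir, A. (1992). Multi-oracle interactive protocols with constant space verifiers. *Journal of Computer and System Sciences, 44*.

Feigenbaum, J., Kannan, S., Vardi, M. Y., & Viswanathan, M. (1999). The complexity of problems on graphs represented as OBDDs. *Chicago Journal of Theoretical Computer Science*.

Fortnow, L., Rompel, J., & Sipser, M. (1994). On the power of multi-prover interactive protocols. *Theoretical Computer Science, 134*.

Friedl, K., & Sudan, M. (1995). Some improvements to total degree tests. *Proceedings of ISTCS*. arXiv:1307.3975.

Leivant, D. (1989). Descriptive characterizations of computational complexity. *Journal of Computer and System Sciences, 39*.

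Papadimitriou, C. H. (1994). *Computational Complexity*. Addison-Wesley.

Rabinovich, Z., Goldman, C. V., & Rosenschein, J. S. (2003). The complexity of multiagent systems: The price of silence. *Proceedings of AAMAS*.

Raz, R. (1998). A parallel repetition theorem. *SIAM Journal on Computing, 27*.

Shalom, Y. (1999). Bounded generation and Kazhdan's property (T). *Publications Mathématiques de l'IHÉS, 90*.

van Lint, J. H. (1999). *Introduction to Coding Theory* (3rd ed.). Springer.
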